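# ON THE GROWTH CONDITION IN THE MOMENT THEORY OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Chung [2] found the order of the moments of the Robbins–Monro process for regression functions of linear growth, and asked that this restriction be weakened. We allow $|M(x)|$ to range, for large $|x|$, from $K|x|$ to $\lambda|x|\log|x|$. The slope at the root is at least $\gamma\ge K$, and the errors have bounded moments of order $p$. For $2\le r<p$ we determine the supremum of the exponents of decay of $E|x_n-\theta|^r$ which can be guaranteed by a predetermined sequence of positive steps. When $K=\gamma$ it is $r\min(\frac12,\gamma b_+/\lambda)$, where $b_+$ is obtained from $p/r$ through an explicit integral. Hence no sequence guarantees a power rate beyond growth of order $|x|\log|x|$. The supremum is approached by steps which increase within blocks. When $K=\gamma$ and $\lambda\ge2\gamma b_+$, it cannot be approached by nonincreasing steps. Apart from boundary cases, we also find the exact exponent for the steps $c/n$, and the exact condition under which an asymptotically efficient sequence exists.

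**2. Introduction.** An observation $Y(x)$ taken at the level $x$ has distribution $H(\cdot\mid x)$ and mean $M(x)$. To locate the zero $\theta$ of $M$, Robbins and Monro [1] start from a constant $x_1$ and put

$$x_{n+1}=x_n-a_n\{M(x_n)+\xi_n\},$$

where $M(x_n)+\xi_n$ is a fresh observation at $x_n$. In this paper the steps $\{a_n\}$ form one infinite sequence of positive constants. We write

$$\beta_n^{(r)}=E|x_n-\theta|^r,\qquad A_n=\sum_{k<n}a_k .$$

In his quasi-linear case Chung ([2], Theorem 7) assumed that the errors have bounded moments of an even order $p$, and that $M(x)/(x-\theta)$ is bounded away from zero and infinity. With $a_n=c/n$ and $2c\inf M(x)/(x-\theta)>1$ he obtained $\beta_n^{(r)}=O(n^{-r/2})$ for $r\le p$. He regarded the growth assumption as a defect of the method. We ask how much of it is forced by the procedure itself.

Hodges and Lehmann [3] and Sacks [4] dispensed with the lower linear bound, but their theorems concern the limiting distribution rather than the moments. Gadat and Panloup [5] bound the moments for sublinear $M$ under an exponential condition on the errors, and they keep the upper linear bound.

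The closest work on superlinear growth concerns Euler's scheme with a constant step. Hutzenthaler, Jentzen and Kloeden [6] showed that its moments diverge as the step tends to zero when the drift grows like a power greater than one. Wang, Xiao and Xu [7] studied the drift $-x\log(1+|x|)$, and found bounded second moments for normal errors and divergence for stable errors. We take from [6] and [7] the idea that one large error starts a run of overshoots. Examples of divergence with diminishing steps, for merely locally Lipschitz gradients, are given by Patel and Berahas [8]. These papers do not determine what the best choice of steps can achieve.

Fix real numbers $2\le r<p$, $0<K\le\gamma$ and $\lambda>0$. Let $\mathcal H$ be the family of all $H$ which satisfy the following four assumptions for some $\theta$.

ASSUMPTION (I). $M$ is Borel measurable and bounded on bounded sets, it has the sign of $x-\theta$, and $\inf_{|x-\theta|>\delta}|M(x)|>0$ for each $\delta>0$.

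ASSUMPTION (II). The derivative $\alpha_1=M'(\theta)$ exists, and $\gamma\le\alpha_1<\infty$.

ASSUMPTION (III).

$$\liminf_{|x|\to\infty}\frac{M(x)}{x}\ge K,\qquad \limsup_{|x|\to\infty}\frac{M(x)}{x\log|x|}\le\lambda .$$

ASSUMPTION (IV). $\sup_xE|Y(x)-M(x)|^p<\infty$.

The exponent guaranteed by a sequence of steps is

$$\rho=\rho(\{a_n\})=\inf_{H\in\mathcal H}\ \liminf_{n\to\infty}\frac{-\log\beta_n^{(r)}}{\log n}.$$

No uniformity in $H$ is demanded, and the constants in our bounds for $\beta_n^{(r)}$ may depend on $H$.

Put $\ell(w)=\log(w-1)$ for $w\ge2$ and $\ell(w)=0$ for $w<2$. The answers involve the two functions

$$G_\pm(b)=\exp\int_2^\infty\frac{b\,\ell(w)}{w\,\{w\pm b\,\ell(w)\}}\,dw . \tag{1}$$

The function $G_+$ increases continuously from $1$ to $\infty$ on $[0,\infty)$. The function $G_-$ does so on $[0,b^*)$, where $b^*=\min_{w>2}w/\ell(w)=3.59\ldots$. We set $G_-(b)=\infty$ for $b\ge b^*$. Define $b_-<b_+$ and $\rho_\pm(c)$ by

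$$G_\pm(b_\pm)=\frac pr,\qquad \rho_\pm(c)=\min\Big\{\frac r2,\ r\gamma c,\ \frac{pKc}{G_\pm(\lambda c)}\Big\}. \tag{2}$$

For example, $p=2r$ gives $b_-\approx0.84$ and $b_+\approx1.22$.

For $a_n=c/n$ we prove that $\rho=\rho_-(c)$ if $\lambda c<b_-$, and that the moments can grow exponentially if $\lambda c>b_-$ (Theorem 3). Our main result (Theorem 5) is

$$\sup_{\{a_n\}}\rho(\{a_n\})=\max_{0\le c\le b_+/\lambda}\rho_+(c). \tag{3}$$

Call a sequence efficient if it does at least as well throughout $\mathcal H$ as the constant in Chung's minimax discussion; the precise definition is in Section 7. When $K=\gamma$ there are three ranges.

(a) If $\lambda/\gamma<b_-$, the steps $1/\gamma n$ are efficient.

(b) If $b_-<\lambda/\gamma<2b_+$, no sequence is efficient, but some sequence gives $\beta_n^{(r)}=O(n^{-r/2})$ throughout $\mathcal H$.

(c) If $\lambda/\gamma>2b_+$, the supremum in (3) is $r\gamma b_+/\lambda<r/2$.

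In (c), and in the upper part of (b), nonincreasing sequences lose a power of $n$ against the best ones (Theorem 6).

The functions (1) arise as follows. An early error of size $L$ takes the process to a place where $M(x)/x$ may be $\lambda\log L$. It then overshoots repeatedly, until the steps have become small. With the steps $c/n$ it reaches a distance of about $L^{G_-(\lambda c)}$, so that in effect only $p/G_-$ moments remain. If the same steps are taken in increasing order, the distance is only about $L^{G_+(\lambda c)}$. The central point is that no other choice or arrangement of steps with $A_n\sim c\log n$ does better (Lemma 3).

Section 3 is deterministic. Section 4 turns its results into bounds for the moments, which are applied in Sections 5 to 7. Formula numbers start afresh in each section, and (2.1) means formula (1) of Section 2.

**3. Lemmas.** Given positive numbers $s_1,s_2,\ldots$, put $S_n=\sum_{k<n}s_k$, and for $u>0$ define

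$$F_1(u)=u,\qquad F_{k+1}(u)=F_k(u)+\ell\big(s_kF_k(u)\big). \tag{1}$$

In the applications $s_k$ is essentially $\lambda a_k$, and $F_k$ plays the part of $\log|x_k|$. The outcome of (1) does not decrease when $u$ or a term $s_k$ is increased, or when new terms are inserted in the list. If $S_n\to\infty$ we put

$$\Gamma=\lim_{\omega\to\infty}\ \sup\{F_n(u)/u:\ n\ge\omega,\ u\ge\omega S_n\},\qquad \bar b=\limsup_{n\to\infty}\frac{S_n}{\log n}. \tag{2}$$

LEMMA 1. *Let $b>0$.*

(i) *If $s_k=b/k$ and $G>G_-(b)$, then $\sup_nF_n(u)\le Gu$ for all large $u$.*

(ii) *If $s_k=b/k$ and $G<G_-(b)$, there is a $T>0$ such that, for all large $n$ and $u=n/T$, we have $F_n(u)\ge Gu$ and $s_kF_k(u)>2$ for $k\le n$. In particular $\Gamma\ge G_-(b)$.*

(iii) *The list $b/m,\ b/(m-1),\ldots,b/1$ carries $u$ to at most $(G_+(b)+o(1))u$ as $u\to\infty$, uniformly in $m$.*

PROOF. We have $|\ell(w)-\ell(w')|\le2|\log(w/w')|$. Hence the equation

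$$f'(t)=\ell(bf(t)/t),\qquad f(0)=u,$$

has a unique solution, the singularity at $t=0$ being integrable. It is of the form $f(t)=uf_1(t/u)$, with $f_1$ independent of $u$. For $s_k=b/k$ the error $\epsilon_k=|F_{k+1}(u)-f(k)|$ satisfies $\epsilon_0=0$ and

$$\epsilon_k\le\Big(1+\frac2u\Big)\epsilon_{k-1}+\frac2u\{f(k)-f(k-1)\}+2\int_{k-1}^k\log\frac kt\,dt .$$

The integral is $O(1/k)$. Thus $\epsilon_k=O(\log u)$ for $k=O(u)$.

The function $w=bf_1/t$ starts from $+\infty$ and satisfies

$$tw'=b\ell(w)-w,\qquad t(\log f_1)'=b\ell(w)/w .$$

If $b<b^*$, it decreases strictly and passes through $2$ at a finite time $T_0$. Dividing the two equations gives $f_1(t)=G_-(b)$ for $t\ge T_0$. If $b\ge b^*$, then $w$ stays above a root $w_1>2$ of $b\ell(w)=w$, and $f_1\to\infty$.

In the recursion, once $s_kF_k\le2$, this inequality persists and $F_k$ stays constant. We obtain (i) by looking at $k=\lceil Tu\rceil$ with $T>T_0$. We obtain (ii) by choosing $T$ with $f_1(T)>G$ and $w(T)>2$.

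In (iii) the terms $b/j$ with $j\ge bu/2$ leave $u$ unchanged, so it suffices to take $m=\lceil bu/2\rceil$. The same error estimate applies to the equation $f'=\ell(bf/(m-t))$ on $[0,m]$. Now $w=bf/(m-t)$ satisfies $(m-t)w'=b\ell(w)+w$, and increases from a value at most $2$ to $\infty$. It follows that $f(m)=G_+(b)u$. ∎

An infinite sequence tending to zero cannot be put in increasing order. The next lemma shows that long increasing blocks, separated by gaps, serve as well.

LEMMA 2. *Suppose that $b>0$ and $G>G_+(b)$. There is a sequence with $s_n=O(1/n)$ and $S_n=b\log n+O(1)$ such that $\sup_nF_n(u)\le Gu$ for all large $u$.*

PROOF. Choose $b'>b$ with $G_+(b')<G$. Choose $Q>1$ so large that

$$\eta=b'G(1+\log2Q)/2Q\quad\text{satisfies}\quad(1+\eta)G_+(b')<G .$$

Define $R>1$ by $b'\log R=b\log(RQ)$. For $i\ge0$, let the $i$th block consist of the numbers

$$b'/j,\qquad (RQ)^i<j\le R(RQ)^i,\quad j\text{ an integer},$$

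in increasing order. Let $\{s_n\}$ run through the blocks in turn. The places occupied by the $i$th block are of the exact order $(RQ)^i$, and its sum is $b'\log R+O((RQ)^{-i})$. This gives the first two assertions.

For large $u$, let $i$ be the largest integer with $(RQ)^i<b'Gu/2$. The earlier blocks involve only $j\le m=b'Gu/2Q$. As long as $F_k\le Gu$, they add in all at most

$$\sum_{j\le m}\log(2Qm/j)\le m(1+\log2Q)=\eta u .$$

By induction they therefore leave a value at most $(1+\eta)u$. By Lemma 1(iii), the $i$th block then leaves a value at most $Gu$. All later terms satisfy $s_kGu\le2$ and add nothing. ∎

LEMMA 3. *Suppose that $s_n\to0$ and $S_n\to\infty$. Then $\Gamma\ge G_+(\bar b)$, where $G_+(\infty)=\infty$.*

PROOF. Fix $b>0$ and write $G=G_+(b)$. As in the verification method of the calculus of variations, we find a weight $h$ under which each step costs least when it is taken where the path of Lemma 1(iii) takes it. We then average over $u$.

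(i) For $w\ge2$ put

$$U(w)=\exp\int_2^w\frac{b\ell(v)}{v\{v+b\ell(v)\}}\,dv,\qquad z(w)=\frac w{U(w)} .$$

Then $U$ increases from $1$ to $G$. Since $d\log z=dw/(w+b\ell(w))$, the function $z$ increases from $2$ to $\infty$. Define $h$ on $[1,\infty)$ by

$$h(U(w))=\frac{z(w)}{w+b\ell(w)},\qquad h(U)=\frac1G\quad(U\ge G).$$

This function is continuous, $h(1)=1$, and at $U=U(w)$ with $w>2$ we have

$$\frac{d\log h}{d\log U}=-\tau(w),\qquad \tau(w)=\frac{w\ell'(w)}{\ell(w)}=\frac w{(w-1)\log(w-1)} .$$

The function $\tau$ is positive and strictly decreasing. Put

$$\phi(z)=\min_{U\ge1}h(U)\,\ell(zU).$$

Clearly $\phi\le\ell$, so $\phi(z)=0$ for $z\le2$.

Let $z=z(w_0)>2$. At $U=U(w)$ the derivative of $\log\{h(U)\ell(zU)\}$ with respect to $\log U$ is $\tau(zU)-\tau(z(w)U)$, which has the sign of $w-w_0$. For $U>G$ the derivative is positive. So $h(U)\ell(zU)$ decreases strictly up to $U(w_0)$ and increases thereafter. Hence

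$$\phi(z(w))=\frac{z(w)\ell(w)}{w+b\ell(w)} .$$

Taking $w$ as the variable of integration, we find

$$J:=\int_2^\infty\frac{\phi(z)}{z^2}\,dz=\int_2^\infty\frac{\ell(w)\,dw}{\{w+b\ell(w)\}^2},\qquad \int_1^Gh(U)\,dU=bJ . \tag{3}$$

(ii) Suppose that $\Gamma<G'$, where $G\le G'<\infty$. There is an $\omega$ such that $F_n(u)\le G'u$ for all large $n$ and all $u\ge u_0=\omega S_n$. For such $u$ and $k\le n$ write

$$U_k=F_k(u)/u,\qquad z_k=s_ku .$$

The increments $U_{k+1}-U_k=\ell(z_kU_k)/u$ are $O(u^{-1}\log u)$. Comparing a Riemann sum of the monotone function $h$ with its integral over $[1,G']$, we obtain

$$\Phi_n(u):=\frac1u\sum_{k<n}\phi(z_k)\le\frac1u\sum_{k<n}h(U_k)\ell(z_kU_k)\le bJ+\frac{G'-G}G+o(1). \tag{4}$$

Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $u\ge u_0$.

(iii) In this situation we claim that, for any constant $B$,

$$\Phi_n(u)\le B+o(1)\ \text{ for } u\ge u_0\qquad\text{implies}\qquad\bar b\le B/J . \tag{5}$$

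Divide the terms $s_k$, $k<n$, into three groups.

Each term exceeding $2/u_0$ adds at least $\log2$ in the recursion started from $3u_0/2$. There are therefore $O(S_n)$ of these terms. Their sum is $o(S_n)$, because $s_k\to0$.

The terms below $1/n$ have sum at most $1$.

Each remaining term satisfies $1/n\le s_k\le2/u_0$. For any fixed $L>2$ it follows that

$$\int_{u_0}^{Ln}\frac{\phi(s_ku)}{u^2}\,du\ge s_kJ_L,\qquad J_L=\int_2^L\frac{\phi(z)}{z^2}\,dz .$$

If there are such terms, their sum is thus at most $J_L^{-1}\int_{u_0}^{Ln}\Phi_n(u)\,du/u$. Altogether

$$(1-o(1))S_n\le1+(B+o(1))J_L^{-1}\log(Ln).$$

Letting $n$ and then $L$ tend to infinity proves (5).

Take $G'=G$. By (4) and (5), $\Gamma<G_+(b)$ implies $\bar b\le b$. Since $b$ is arbitrary and $\Gamma\ge1$, the lemma follows. ∎

LEMMA 4. *For every $b>0$ there is a $\delta>0$ with the following property. If $\{s_n\}$ is nonincreasing, $s_n\to0$, $S_n\to\infty$ and $\Gamma<G_+(b)+\delta$, then $\bar b\le b-\delta$.*

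PROOF. We keep the notation of the last proof, with $G'=G+\delta$ and $\delta\le1$. By Lemma 3, $S_n=O(\log n)$.

Start the recursion from $u=\max(3/s_k,\omega S_{k+1})$. Each of the first $k$ terms adds at least $\log2$, so that $k\log2\le2Gu$ for large $k$. Hence $s_k\le C/k$ for all large $k$, where $C=9G$.

For fixed $0<\eta<1$ and all $u\ge u_0$ it follows that

$$\frac1u\sum_{k\le\eta u,\ k<n}\ell(z_kU_k)\le\psi(\eta)+o(1),\qquad\psi(\eta)=\eta\Big(1+\log\frac{2GC}\eta\Big). \tag{6}$$

Choose $\eta$ with $\psi(\eta)+C\eta\le bJ/2$. For each $u\ge u_0$ there are two possibilities.

The first is that $z_k<2+\eta$ whenever $\eta u<k<n$. For these $k$ we have $\phi(z_k)\le\eta$, and $\phi(z_k)=0$ once $k\ge Cu/2$. With (6) this gives $\Phi_n(u)\le bJ/2+o(1)$.

Otherwise $n>\eta u$, and by monotonicity $z_k\ge2+\eta$ for all $k\le\eta u$. Fix $\bar U$ strictly between $1$ and the point where $h(U)\ell((2+\eta)U)$ is least. Fix $\eta_1\in(0,\eta]$ with $\psi(\eta_1)<\bar U-1$. By (6), if $n$ is large then $U_k\le\bar U$ for $k\le\eta_1u$. For these $k$, part (i) of the last proof gives

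$$h(U_k)\ell(z_kU_k)-\phi(z_k)\ge\eta_2:=\inf_{z\ge2+\eta}\{h(\bar U)\ell(z\bar U)-\phi(z)\}.$$

The expression in braces is positive and continuous. It tends to infinity with $z$, since $\phi(z)\le\ell(zG)/G$ and $h(\bar U)>1/G$. So $\eta_2>0$, and (4) improves to

$$\Phi_n(u)\le bJ+\delta-\eta_1\eta_2+o(1).$$

By (5), $\bar b\le\max\{b/2,\ b+(\delta-\eta_1\eta_2)/J\}$. The numbers $\eta_1,\eta_2,J$ depend only on $b$, so this is at most $b-\delta$ when $\delta$ is small enough. ∎

**4. General bounds.** From now on we translate so that $\theta=0$. In all examples the root is placed at the starting point, so that also $x_1=0$. The letter $C$ denotes constants which may change from line to line.

THEOREM 1. *Suppose that $a_n=O(1/n)$ and $A_n=c\log n+O(1)$, with $c>0$. Suppose also that for some $\lambda'>\lambda$ and $G<p/r$, the recursion (3.1) with $s_k=\lambda'a_k$ satisfies $\sup_nF_n(u)\le Gu$ for all large $u$. Then for every $H\in\mathcal H$ and every $0<\kappa<\min(r\gamma,pK/G)$,*

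$$\beta_n^{(r)}=O(n^{-r/2}+n^{-c\kappa}).$$

PROOF. Put $q=p/G$, so that $r<q\le p$. Let $g(x)=M(x)/x$, with $g(0)=\alpha_1$. By (I) to (III), $g_0=\inf g>0$, and there is a $v_0$ such that

$$g(x)\le\lambda'v\qquad\text{whenever } v\ge v_0,\ |x|\le e^v. \tag{1}$$

We take $v_0$ so large that the hypothesis on $F_n$ holds for $u\ge v_0$.

(i) We first bound the overshoot. Let $Z_n=e^{v_0}+|x_1|+\sum_{k<n}a_k|\xi_k|$. Fix $n$ and a sample path, and put $u_k=F_k(\log Z_n)$. We claim that

$$|x_k|\le(Z_k/Z_n)\,e^{u_k},\qquad k\le n .$$

This is clear for $k=1$. If it holds for $k$, then (1) gives

$$|1-a_kg(x_k)|\le\max(1,s_ku_k-1)=e^{u_{k+1}-u_k}.$$

Hence $|x_{k+1}|\le(Z_k/Z_n)e^{u_{k+1}}+a_k|\xi_k|$. Since $e^{u_{k+1}}\ge Z_n$, the claim holds for $k+1$.

Thus $\max_{k\le n}|x_k|\le Z_n^G$. By (IV) and Minkowski's inequality,

$$E\max_{k\le n}|x_k|^q\le EZ_n^p=O(\log^pn). \tag{2}$$

(ii) Next we construct a function which contracts when there is no overshoot. Take $\kappa<\kappa_1<\min(r\gamma,qK)$. There are $0<\delta<R$ such that $rg(x)\ge\kappa_1$ for $|x|\le\delta$, and $qg(x)\ge\kappa_1$ for $|x|\ge R$.

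Choose a smooth function $\chi\ge r$ on $(0,\infty)$ which equals $r$ near zero and $q$ near infinity, with $\chi\ge q$ on $[\delta/2,\infty)$ and $\chi\ge\kappa_1/g_0$ on $[\delta/2,R]$. Then $g(x)\chi(t)\ge\kappa_1$ for $|x|/2\le t\le|x|$. Put

$$V(x)=\exp\int_1^{|x|}\frac{\chi(t)}t\,dt,\qquad V(0)=0 .$$

This function is twice continuously differentiable and lies between two positive multiples of $|x|^r+|x|^q$. Also $|V''(x)|\le C(|x|^{r-2}+|x|^{q-2})$. If $ag(x)\le\frac12$, then

$$V(x-aM(x))\le(1-ag(x))^{\kappa_1/g(x)}V(x)\le e^{-\kappa_1a}V(x).$$

Let $a$ be bounded, and let $\xi$ have mean zero and obey the bound in (IV). Taylor's formula gives

$$EV(y-a\xi)\le V(y)+C\sum_{m\in\{r,q\}}(a^2|y|^{m-2}+a^m)\le\{1+(\kappa_1-\kappa)a\}V(y)+Ca^{1+r/2}.$$

Here we have used $a|y|^{m-2}\le\epsilon|y|^m+C_\epsilon a^{m/2}$ and $r\ge2$. Consequently, on the event $a_kg(x_k)\le\frac12$,

$$E[V(x_{k+1})\mid x_1,\ldots,x_k]\le e^{-\kappa a_k}V(x_k)+Ck^{-1-r/2}. \tag{3}$$

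(iii) Fix $B$ with $B(q-r)>r/2$. For large $n$ put $m=\lceil\log^2n\rceil$, and let $\Omega_k$ be the event $\max_{j\le k}|x_j|\le n^B$. By (1), the inequality (3) applies on $\Omega_k$ for $m\le k<n$. These events decrease with $k$. Iterating (3), and using (2) at time $m$, we get

$$E[V(x_n);\Omega_n]\le C\Big(\frac mn\Big)^{c\kappa}\log^pn+C\sum_{k<n}k^{-1-r/2}\Big(\frac kn\Big)^{c\kappa}.$$

By (2) again,

$$E[|x_n|^r;\Omega_n^c]=O(n^{-B(q-r)}\log^pn)=O(n^{-r/2}).$$

This proves the assertion with a power of $\log n$ multiplying $n^{-c\kappa}$. Applying that result to a slightly larger $\kappa$ removes the logarithm. ∎

For the converse we use independent errors with the fixed distribution

$$\Pr(\xi=2^j)=\Pr(\xi=-2^j)=C\,2^{-pj}(j+1)^{-2},\qquad j=0,1,\ldots. \tag{4}$$

They satisfy (IV), and their variance does not depend on $x$.

THEOREM 2. *Suppose that $a_n\to0$ and $A_n\to\infty$. Let $\Gamma$ be defined by (3.2) with $s_k=\lambda a_k$, and let $0<G<\Gamma$. There is an $H\in\mathcal H$, with the errors (4) and an infinitely differentiable $M$, such that*

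(i) $\limsup\beta_n^{(r)}=\infty$ *if $rG>p$;*

(ii) $\beta_N^{(r)}\ge\exp\{-(pK/G+o(1))A_N\}$ *along a sequence $N\to\infty$.*

PROOF. There is a sequence of pairs $(n,u)$ with $n\to\infty$, $u/A_n\to\infty$ and $F_n(u)\ge Gu$. Limits below are taken along this sequence. For each pair we shall prescribe finitely many values of $M$, so that after one large error the process overshoots as much as possible until time $n$ and then returns as slowly as possible.

Write $u_k=F_k(u)$ and $d=(uA_n)^{1/2}$. Then $A_n+\log u=o(d)$ and $d=o(u)$. Let $N$ be the largest index with $\prod_{n\le k<N}(1-Ka_k)\ge e^{-Gu}$. Since $a_k\to0$,

$$KA_N=(G+o(1))u. \tag{5}$$

For $2\le k<N$ put $g_k=\lambda u_k$ if $k<n$ and $\lambda a_ku_k>2$, and put $g_k=K$ otherwise. In the former case $|1-a_kg_k|=e^{u_{k+1}-u_k}$. In the latter case, if $k<n$, we have $u_{k+1}=u_k$ and $a_k\le2/\lambda u$, so that $1-a_kg_k\ge e^{-2Ka_k}$. Also $u_2=u+O(\log u)$. Hence the products $P_k=\prod_{2\le i<k}(1-a_ig_i)$ satisfy

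$$\log|P_k|\ge u_k-u-o(d)\quad(2\le k\le n),\qquad\log|P_k|\ge-u-o(d)\quad(2\le k\le N). \tag{6}$$

Choose $j$ with $e^{u+d}\le a_12^j<2e^{u+d}$, and let $\Omega$ be the event

$$\xi_1=-2^j,\qquad\sum_{2\le k<N}a_k|\xi_k|\le2A_NE|\xi| .$$

By (4) and Markov's inequality, $\Pr(\Omega)\ge e^{-(p+o(1))u}$. On $\Omega$ the vector $(\xi_1,\ldots,\xi_{N-1})$ takes only finitely many values. Given constants $\delta_k\in[0,1]$, define on $\Omega$

$$\tilde x_2=a_12^j,\qquad\tilde x_{k+1}=(1-a_kg_k)\tilde x_k-a_k(\delta_k+\xi_k).$$

By (5) and (6), $|\tilde x_k/P_k-\tilde x_2|\le CA_Ne^{u+o(d)}\le\tilde x_2/2$ for all sufficiently late pairs. Therefore, whatever the $\delta_k$,

$$\log|\tilde x_k|\ge u_k\quad(2\le k\le n),\qquad\log|\tilde x_k|\ge d/2\quad(2\le k\le N). \tag{7}$$

Let $D_k$ be the finite set of possible values of $\tilde x_k$. A change in $\delta_k$ translates $D_{k+1}$ and does not affect the earlier sets. We may thus choose the $\delta_k$ successively so that $D_2,\ldots,D_N$ are disjoint. It is then consistent to prescribe

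$$M(x)=g_kx+\delta_k\qquad(x\in D_k,\ 2\le k<N). \tag{8}$$

By (7), $K\le g_k\le\lambda\log|x|$ at these points.

Now thin the sequence of pairs so that, for each pair, $e^{d/2}$ exceeds by at least $1$ the moduli of all points used for the earlier pairs. We also start so far out that all the points have modulus above $2+2/K$. Only finitely many of them lie in any bounded set.

Take a smooth function $g$ with values in $[K,\gamma]$, equal to $\gamma$ at zero and to $K$ for $|x|\ge1$. Modify it smoothly on disjoint intervals of length less than $1$ about the prescribed points, so that $M(x)=xg(x)$ satisfies (8). On each interval keep $g$ between $K$ and its prescribed value. Then $g\ge K/2$ everywhere, and $K-o(1)\le g(x)\le\lambda\log|x|+o(1)$ as $|x|\to\infty$. So (I) to (III) hold.

For this $M$ and each retained pair, $x_k=\tilde x_k$ on $\Omega$ for $2\le k\le N$. By (7),

$$\beta_n^{(r)}\ge e^{(rG-p-o(1))u},\qquad\beta_N^{(r)}\ge e^{-(p+o(1))u}.$$

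The first inequality gives (i). The second, with (5), gives (ii). ∎

We shall also need the *linear normal model*, in which $M(x)=\gamma x$ and the errors are standard normal. It belongs to $\mathcal H$. Here $x_n$ is normal, with variance $v_n$ say. Thus $\beta_n^{(r)}\ge\mu_rv_n^{r/2}$, where $\mu_r$ is the $r$th absolute moment of the standard normal distribution. With $v_n^*=v_n/(1+\gamma^2v_n)$ we have

$$v_{n+1}=(1-\gamma a_n)^2v_n+a_n^2=v_n^*+(1+\gamma^2v_n)(a_n-\gamma v_n^*)^2. \tag{9}$$

The second form gives $1/v_{n+1}\le1/v_n+\gamma^2$ for $n\ge2$, whence $\liminf nv_n\ge\gamma^{-2}$. The first form gives $v_{n+1}\ge a_n^2$. If $a_n\to0$, it also gives $\log v_n\ge-(2\gamma+o(1))A_n-C$. Combining these facts with Theorem 2, we obtain the following.

COROLLARY. *Let $\{a_n\}$ be any positive sequence with $\rho>0$, and put $\bar c=\limsup A_n/\log n$. Then $a_n\to0$, $A_n\to\infty$, $\Gamma\le p/r$, and*

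$$\rho\le\min\{r/2,\ r\gamma\bar c,\ pK\bar c/\Gamma\}. \tag{10}$$

**5. Harmonic case.** In this section $a_n=c/n$.

THEOREM 3. (i) *If $\lambda c<b_-$, then $\rho=\rho_-(c)$.*

(ii) *If $\lambda c>b_-$, then for the increasing analytic function*

$$M(x)=x\{\gamma+\tfrac12\lambda\log(1+x^2)\}$$

*and the errors (4.4), we have $\liminf n^{-1}\log\beta_n^{(r)}>0$.*

PROOF. (i) By Lemma 1(i), Theorem 1 applies with $\lambda'$ arbitrarily close to $\lambda$ and $G$ arbitrarily close to $G_-(\lambda c)$. Hence $\rho\ge\rho_-(c)>0$. By Lemma 1(ii), $\Gamma\ge G_-(\lambda c)$, and (4.10) gives the opposite inequality.

(ii) Choose $p/r<G<G_-(\lambda c)$. Take $T$ from Lemma 1(ii), with $b=\lambda c$, and put $u=n/T$ and $u_k=F_k(u)$. The event

$$|x_2|\ge2e^{u_2},\qquad\sum_{2\le k<n}a_k|\xi_k|\le e^u$$

has probability at least $e^{-(p+o(1))u}$.

If $k<n$ and $|x_k|\ge e^{u_k}$, then $a_kM(x_k)/x_k\ge\lambda a_ku_k>2$, and so

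$$|x_{k+1}|e^{-u_{k+1}}\ge|x_k|e^{-u_k}-a_k|\xi_k|e^{-u}.$$

On the event above it follows by induction that $|x_k|\ge e^{u_k}$ for $2\le k\le n$. Thus $\beta_n^{(r)}\ge\exp\{(rG-p-o(1))n/T\}$. ∎

THEOREM 4. *Suppose that*

$$2\gamma c>1,\qquad rG_-(\lambda c)<p\min(1,2Kc). \tag{1}$$

*Then $\beta_n^{(r)}=O(n^{-r/2})$ for every $H\in\mathcal H$. If moreover $Y(x)$ has a constant variance $\sigma^2>0$, then $n^{1/2}(x_n-\theta)$ is asymptotically normal, and*

$$\lim_{n\to\infty}n^{r/2}\beta_n^{(r)}=\mu_r\Big(\frac{\sigma^2c^2}{2\alpha_1c-1}\Big)^{r/2}.$$

PROOF. The first assertion follows from Theorem 1 and Lemma 1(i). Since (1) remains true for a slightly larger $r$, the variables $n^{r/2}|x_n|^r$ are uniformly integrable. It remains to identify the limiting distribution, which we do by the usual linearization (cf. [4]).

Put $x_1'=x_1$ and $x_{n+1}'=(1-c\alpha_1/n)x_n'-c\xi_n/n$. By (I) to (III), for every $\epsilon>0$ we have $|M(x)-\alpha_1x|\le\epsilon|x|+C_\epsilon x^2$. Also $Ex_n^2=O(1/n)$. Hence for large $n$

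$$E|x_{n+1}-x_{n+1}'|\le(1-c\alpha_1/n)E|x_n-x_n'|+o(n^{-3/2}).$$

As $c\alpha_1>\frac12$, iteration gives $E|x_n-x_n'|=o(n^{-1/2})$.

Apart from a term tending to zero, $n^{1/2}x_n'$ is a linear combination of $\xi_1,\ldots,\xi_{n-1}$. The coefficients tend to zero uniformly, and the sum of their squares tends to $c^2/(2\alpha_1c-1)$. The $\xi_k$ are martingale differences with conditional variance $\sigma^2$ and bounded moments of order $p>2$. The martingale central limit theorem under Lyapunov's condition ([9], Corollary 3.1) completes the proof. ∎

**6. General case.** We now admit all sequences of positive steps.

THEOREM 5. *We have*

$$\sup_{\{a_n\}}\rho(\{a_n\})=\max_{0\le c\le b_+/\lambda}\ \min\Big\{\frac r2,\ r\gamma c,\ \frac{pKc}{G_+(\lambda c)}\Big\}.$$

*If $K=\gamma$, this equals $r\min(\frac12,\gamma b_+/\lambda)$. If in addition $\lambda<2\gamma b_+$, there is a sequence for which $\beta_n^{(r)}=O(n^{-r/2})$ for every $H\in\mathcal H$.*

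PROOF. Consider a sequence with $\rho>0$. By Lemma 3 and the Corollary of Section 4,

$$G_+(\lambda\bar c)\le\Gamma\le p/r .$$

Therefore $\bar c\le b_+/\lambda$, and (4.10) gives $\rho\le\rho_+(\bar c)$.

Conversely, let $0<c<b_+/\lambda$ and $G_+(\lambda c)<G<p/r$. Choose $\lambda'>\lambda$ with $G_+(\lambda'c)<G$. Take $\{s_n\}$ from Lemma 2 with $b=\lambda'c$, and put $a_n=s_n/\lambda'$. By Theorem 1,

$$\rho\ge\min\{r/2,\ r\gamma c,\ pKc/G\}.$$

As $G$ decreases to $G_+(\lambda c)$, the right side tends to $\rho_+(c)$. The continuity of $\rho_+$ takes care of the endpoints.

If $K=\gamma$, the third entry of the minimum is at least the second throughout the range of $c$, which gives the stated value. If also $\lambda<2\gamma b_+$, we may take $1/2\gamma<c<b_+/\lambda$. Theorem 1 then applies with $c\kappa>r/2$. ∎

THEOREM 6. *There is a positive $b_0<b_+$, depending only on $p/r$, such that every nonincreasing sequence of steps has $\rho\le r\gamma b_0/\lambda$. In particular, if $K=\gamma$ and $\lambda>2\gamma b_0$, the supremum of $\rho$ over nonincreasing sequences is strictly less than the supremum over all sequences.*

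PROOF. Take $\delta<b_+$ from Lemma 4 with $b=b_+$, and put $b_0=b_+-\delta$. If $\rho>0$, the Corollary gives $\Gamma\le p/r=G_+(b_+)$. Lemma 4 then gives $\lambda\bar c\le b_0$. Now apply (4.10) and Theorem 5. ∎

**7. Consequences.** In [2], Section 7, Chung showed that under a uniformity hypothesis the steps $1/\gamma n$ are asymptotically minimax, the least favorable model being linear and normal. Accordingly we call $\{a_n\}$ *efficient* if

$$\limsup_{n\to\infty}n^{r/2}\beta_n^{(r)}\le\mu_r(\sigma/\gamma)^r \tag{1}$$

for every $H\in\mathcal H$ with a constant variance $\sigma^2>0$. By (4.9), no sequence gives a smaller constant in the linear normal model. Rearranging the steps extends the range in which the order $n^{-r/2}$ can be had, but the next theorem shows that it does not extend the range of efficiency.

THEOREM 7. *If $rG_-(\lambda/\gamma)<p\min(1,2K/\gamma)$, the steps $1/\gamma n$ are efficient. If the opposite strict inequality holds, no sequence of positive steps is efficient.*

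PROOF. The first assertion follows from Theorem 4, since $\alpha_1\ge\gamma$.

For the second, suppose that (1) holds in the linear normal model. Then $nv_n\to\gamma^{-2}$. By (4.9), for $k\ge2$,

$$\frac{(a_k-\gamma v_k^*)^2}{v_k^*v_{k+1}}\le\frac1{v_k}+\gamma^2-\frac1{v_{k+1}} .$$

The sum of the right side over $2\le k<n$ is $o(n)$. Both $v_k^*$ and $v_{k+1}$ are asymptotic to $1/\gamma^2k$, so

$$\frac1n\sum_{k<n}(\gamma ka_k-1)^2\to0. \tag{2}$$

Summation by parts now gives $A_n\sim\gamma^{-1}\log n$, and so $\bar c=1/\gamma$.

Let $0<b<b'<\lambda/\gamma$. By (2), the indices $k_1<k_2<\cdots$ at which $\lambda a_k\ge b'/k$ have density one. Hence $k_j\sim j$, and $\lambda a_{k_j}\ge b/j$ for all $j\ge j_0$, say.

Let $F^0$ denote the recursion (3.1) for the list $b/j$, and $F$ that for the list $\lambda a_k$. Put $u'=F^0_{j_0}(u)=u+O(\log u)$. By monotonicity, $F_{k_n}(u')\ge F^0_n(u)$ for $n\ge j_0$. Lemma 1(ii) therefore gives $\Gamma\ge G_-(b)$. Letting $b$ increase, we get $\Gamma\ge G_-(\lambda/\gamma)$.

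Under the opposite inequality we can thus choose $G<\Gamma$ with $rG>p$ or $pK/\gamma G<r/2$. The model of Theorem 2 has constant variance, and in either case it violates (1). ∎

Theorem 4 also improves Chung's conditions within his own setting. When $M$ has linear growth, $\lambda$ may be taken arbitrarily small. For $2\le r<p$ his requirement $2c\inf M(x)/(x-\theta)>1$ can then be replaced by

$$2cM'(\theta)>1,\qquad 2c\liminf_{|x|\to\infty}M(x)/x>r/p .$$

If (IV) holds for every $p$, the conclusions of Theorem 4 hold for every $r\ge2$ as soon as $2cM'(\theta)>1$ and $\lambda c<b^*$, however small $K>0$ may be.

In the other direction, suppose that $\log|x|$ in (III) is replaced by a function of larger order. The enlarged family contains $\mathcal H$ for every $\lambda$. Since $\rho\le r\gamma b_+/\lambda$ by Theorem 5, no sequence of steps guarantees a positive exponent over that family. In this sense $|x|\log|x|$ is the limit to which Chung's upper growth condition can be weakened when only $p$ moments are assumed.

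We have not decided the cases of equality in Theorems 3 and 7, nor whether the supremum in Theorem 5 is always attained. The function $M$ of Theorem 2 depends on the steps and is not monotone. If $M$ is required to be increasing, Theorem 3(ii) still applies, but the best exponent over all sequences may be larger than (2.3). All our lower bounds concern the iterate $x_n$ of the unmodified procedure. They do not apply to truncated procedures or to steps chosen from the data.
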